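# Who Can Find the Big Bad Minima? Spurious Minima Beyond the Gradient-Flow Threshold in a Spiked Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked matrix-tensor model, gradient flow is predicted to succeed once the typical marginal minima turn into saddles, although exponentially many spurious minima remain. We ask whether an algorithm that tries to reach a spurious minimum can still do so. For every tensor order and tensor noise level, we prove that it can, strictly beyond the gradient-flow threshold: given the signal, a bounded number of gradient evaluations produces an approximate local minimum orthogonal to it. We also prove that this advantage vanishes as the tensor noise decreases. Beyond the threshold, spurious minima then exist but cannot be found with a small linear number of evaluations. The construction also shows that efficient algorithms can reach minima that remember their starting point in mixed $2+p$ spin glasses, which they cannot do with gradient queries in pure ones.

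## 1 Introduction

Many guarantees for non-convex optimisation have two steps. Local search reaches an approximate local minimum [1], and every such point is a good solution [2]. In high-dimensional inference the second step often fails, and yet the algorithms work.

Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [3], building on [4], explained this in the spiked matrix-tensor model. Gradient flow is attracted by marginally stable states. At an explicit threshold $\Delta_2^{\rm GF}$, the typical Hessian of these states acquires a negative eigenvalue, with an eigenvector pointing towards the signal. The remaining spurious minima are argued to be harmless because a random initial condition misses them.

This leaves open whether they are merely unlikely to be found or are out of reach. In the second case, $\Delta_2^{\rm GF}$ would be a trivialisation threshold for all algorithms at once, and the two-step argument would be restored. We therefore ask: *is the gradient-flow threshold the point at which spurious minima can no longer be found?*

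**The Spiked Matrix-Tensor Model.** Fix $p\ge3$ and a unit vector $\sigma^*\in\mathbb R^N$. On the unit sphere, with $m=\langle\sigma,\sigma^*\rangle$, the loss is
$$
\ell(\sigma)=-H_2(\sigma)-H_p(\sigma)-Q(m),\qquad Q=Q_2+Q_p,\qquad Q_j(q)=\frac{q^j}{j\Delta_j}.
$$
The noises $H_j$ are independent centred Gaussian polynomials on $\mathbb R^N$ with covariance $Q_j(\langle\sigma,\sigma'\rangle)/N$. This is the rotationally invariant form used in the Kac-Rice computations of [3,4]. Put
$$
s(q)=\sqrt{Q''(q)},\qquad \theta=\frac{Q''(0)}{s(1)}.
$$
The parameter $\theta$ increases with $1/\Delta_2$, and $\Delta_2^{\rm GF}$ is defined by $\theta=1$.

Write $\mu=-\langle\sigma,\nabla\ell(\sigma)\rangle$. We call $\sigma$ an *$\epsilon$-minimum* if
$$
\|\nabla\ell(\sigma)+\mu\sigma\|\le\epsilon s(1),\qquad \nabla^2\ell(\sigma)+\mu\succeq-\epsilon s(1)\ \text{ on }\sigma^\perp .
$$
An *algorithm* is given $\sigma^*$ and the matrix, and has unlimited computation and its own randomness. It sees the tensor through adaptive *queries*, each returning $\nabla\ell$ at one point of $\mathbb R^N$. Spurious minima are *findable* if, for every $\epsilon>0$, some algorithm with $o(N)$ queries outputs an $\epsilon$-minimum with $m=0$, with probability tending to one (w.h.p.). Let $\Delta_2^{\rm find}$ be the infimum of the $\Delta_2$ for which this holds.

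**Main Contributions.** Our first result answers the question in the negative.

**Theorem 1.** *For every $p\ge3$ and $\Delta_p>0$ there is $\Delta_2'<\Delta_2^{\rm GF}$ with the following property. For all $\Delta_2>\Delta_2'$ and $\epsilon>0$, an algorithm with $O(1)$ gradient evaluations and $O(N)$ further arithmetic operations outputs w.h.p. an $\epsilon$-minimum with $m=0$.*

The second shows that the answer becomes positive in a limit.

**Theorem 2.** *For every $p\ge3$ and $\eta\in(0,1)$ there is $\epsilon>0$ with the following property. Suppose $\Delta_p\le\epsilon$ and $\theta\ge1+\eta$. For any algorithm with at most $\epsilon N$ queries, the probability of outputting an $\epsilon$-minimum with $0\le m\le1-\eta$ tends to zero.*

Together these give
$$
\boxed{\ \Delta_2^{\rm find}<\Delta_2^{\rm GF}\ \text{ for every }\Delta_p,\qquad \lim_{\Delta_p\to0}\Delta_2^{\rm find}/\Delta_2^{\rm GF}=1.\ }
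$$
For even $p$, symmetry extends Theorem 2 to $|m|\le1-\eta$. Every method that reaches an $\epsilon$-minimum within the query budget then recovers the signal up to sign, even if an adversary spends part of the budget choosing the initial condition.

The landscape is not trivial in this regime. Appendix B shows that, for small $\Delta_p$, exponentially many exact spurious minima persist up to a value of $\theta$ that exceeds one by a fixed amount.

Both theorems come from a difference between mixed and pure spin glasses. Let $E_{\rm ALG}=\int_0^1s(q)\,dq$.

**Theorem 3.** *Remove the term $Q(m)$ from the loss, and give the algorithm a uniformly random unit vector $\sigma_0$.*

*(a) If $\Delta_2,\Delta_p<\infty$, there is $E_1<E_{\rm ALG}$ such that each $E\in(E_1,E_{\rm ALG})$ admits an $r>0$ with the following property. For every $\epsilon>0$, $O(1)$ gradient evaluations produce w.h.p. an $\epsilon$-minimum $x$ with $|\ell(x)+E|\le\epsilon$ and $|\langle x,\sigma_0\rangle-r|\le\epsilon$.*

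*(b) If $\Delta_2=\infty$, then w.h.p. any $\epsilon$-minimum output after at most $\epsilon N$ queries satisfies $\ell(x)=-E_{\rm ALG}+o_\epsilon(1)$ and $\langle x,\sigma_0\rangle=o_\epsilon(1)$.*

The energy $E_{\rm ALG}$ is reached by the algorithm of Subag [5] and by incremental message passing [6]. Huang and Sellke proved that it is optimal among Lipschitz algorithms [7], constructed marginal minima at that energy [8], and proved hardness of finding minima with a Hessian gap [9]. Sellke [10] proved that low-temperature Langevin dynamics reaches $E_{\rm ALG}$ in pure models. These results do not decide whether *atypical marginal* minima can be found. Our construction extends the one in [6] by a second path, which cancels the gradient created when the first path is steered away from the optimal one.

Marginal minima of mixed models occupy a range of energies, see [11]. Memory of the initial condition has been observed numerically for gradient flow in these models [12,13]. Theorem 3 proves that such memory is algorithmically possible, but makes no claim about gradient flow in mixed models. We also do not determine the value of $\Delta_2^{\rm find}$ at fixed $\Delta_p$.

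## 2 Probing the Landscape with Gradient Queries

Let $H$ be either $H_2+H_p$ or $H_p$ alone, and let $Q$ denote the corresponding covariance function. An *exploration* is an orthonormal sequence $v_1=\sigma^*,v_2,\dots,v_d$. Each $v_{i+1}$ is determined by initial data independent of $H$ and by the restriction of $\nabla H$ to $V_i=\operatorname{span}(v_1,\dots,v_i)$. An algorithm defines an exploration, with at most one new direction per query and one for its output. We pad with arbitrary directions so that $d$ is deterministic.

Let $P_i$ project onto $V_i$, with $P_0=0$, and write $V=V_d$ and $P=P_d$. For $z\in V$ define
$$
\xi_j(z)=\sum_{i=1}^dP_i^\perp\big(\nabla H_j(P_iz)-\nabla H_j(P_{i-1}z)\big),\qquad \xi=\sum_j\xi_j .
$$
The restriction of $\xi_j$ to $V_i$ is known at step $i$ and does not change afterwards. The definition gives
$$
P_i\xi(z)=P_i\xi(P_{i-1}z),\qquad P^\perp\xi(z)=P^\perp\nabla H(z).\tag{1}
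$$
In particular $\xi(z)\perp\sigma^*$. We write $\simeq$ for equality up to $C\sqrt{(d+\log N)/N}$.

**Lemma 4.** *W.h.p., uniformly over $z,z'$ in the unit ball of $V$,*
$$
H(z)\simeq\langle z,\xi(z)\rangle,\qquad \langle\xi_j(z),\xi_{j'}(z')\rangle\simeq\mathbf 1_{j=j'}\,Q_j'(\langle z,z'\rangle),\tag{2}
$$
*and $\langle y,\xi_j(z)\rangle\simeq0$ for any given unit vector $y$ among the initial data. These relations may be differentiated in $z,z'$. If $x\in V$ is a unit vector determined by the exploration, then $\nabla^2H(x)|_{V^\perp}$ is, conditionally on the exploration, a GOE matrix with off-diagonal variance $Q''(1)/N$.*

The proof, in Appendix A, uses Gaussian conditioning as in [14]. Related ideas appear in query lower bounds for matrices [15] and in tree expansions of iterative algorithms [16].

Put $A_x=D\xi(x):V\to\mathbb R^N$ and $B_x(v)=\langle x,D^2\xi(x)[v,v]\rangle$. From (1) and the derivatives of (2),
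$$
\nabla H(x)\simeq\xi(x)+A_x^{T}x,\qquad \nabla^2H(x)[v,v]\simeq2\langle v,A_xv\rangle+B_x(v),\tag{3}
$$
and, with $q=\langle z,x\rangle$,
$$
\begin{aligned}
\langle\xi_j(z),A_xv\rangle&\simeq Q_j''(q)\langle z,v\rangle,\\
\langle A_zw,A_xv\rangle&\simeq Q''(q)\langle w,v\rangle+Q'''(q)\langle w,x\rangle\langle z,v\rangle,\\
\langle\xi(z),D^2\xi(x)[v,v]\rangle&\simeq Q'''(q)\langle z,v\rangle^2 .
\end{aligned}\tag{4}
$$
The term $2\langle v,A_xv\rangle$, together with the spike, produces the instability described in [3]. To remove that instability, an algorithm needs $B_x$ to take negative values.

**Rigidity of the pure model.** For pure noise this is impossible at the energy of the marginal minima. Normalise $H=H_p$ so that $Q''(q)=q^{p-2}$, which gives $E_{\rm ALG}=2/p$. For the rest of this section, $d\le2\epsilon N$, and $o(1)$ denotes an error that vanishes as $N\to\infty$ and then $\epsilon\to0$.

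**Lemma 5.** *W.h.p. every unit $x\in V$ satisfies $H(x)\le2/p+o(1)$. If $H(x)\ge2/p-o(1)$, then $B_x(v)\ge-o(1)\|v\|^2$ on $V$, and $\langle x,y\rangle=o(1)$ for any given unit vector $y$ among the initial data.*

*Proof.* For $q\in(0,1]$ let $i(q)$ be the first index with $\|P_ix\|^2\ge q$. Set $\Pi_q=P_{i(q)}$ and $x_q=P_{i(q)-1}x$. Then $\|x_q\|^2\le q$, and (1) gives $\Pi_q\xi(x)=\Pi_q\xi(x_q)$.

Fix $\gamma\in(0,1)$ and let $s_\gamma(q)=\max(q,\gamma)^{p/2-1}$. Let $c$ be the positive measure on $[\gamma,1]$ with $c([q,1])=1/s_\gamma(q)$. Its mass is $\gamma^{1-p/2}$. Define
$$
M=\int\Pi_q\,c(dq),\qquad \hat x=\int\xi(x_q)\,c(dq).
$$
For $i\le i(1)$ we have $Mv_i=v_i/s_\gamma(\|P_{i-1}x\|^2)$. Invert $M$ on its range, which contains $x$. Then $\langle x,M^{-1}x\rangle$ is a lower Riemann sum, so
$$
\langle x,M^{-1}x\rangle\le\int_0^1s_\gamma\le\frac2p+\gamma^{p/2}.
$$
Since $\int Q'\,dc=\int_0^1 q^{p-2}/s_\gamma\le\int_0^1s_\gamma$, equation (2) gives
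$$
\langle\xi(x),M\xi(x)\rangle=\int\|\Pi_q\xi(x_q)\|^2dc\le\int_0^1s_\gamma-\int\|\Pi_q^\perp\xi(x_q)\|^2dc+o(1).
$$
Insert these bounds into the identity
$$
2\langle x,\xi(x)\rangle=\langle x,M^{-1}x\rangle+\langle\xi(x),M\xi(x)\rangle-\|M^{-1/2}(x-M\xi(x))\|^2 .
$$
We have $\|M\|\le\gamma^{1-p/2}$ and $\hat x-M\xi(x)=\int\Pi_q^\perp\xi(x_q)\,dc$. Cauchy-Schwarz therefore yields
$$
\|x-\hat x\|^2\le4\gamma+4\gamma^{1-p/2}\Big(\frac2p-H(x)\Big)+o(1).
$$
The left side is nonnegative and $\gamma$ is arbitrary, which proves the first claim. If $H(x)\ge2/p-o(1)$, then $\|x-\hat x\|^2\le4\gamma+o(1)$. By (4) and the positivity of $c$, we have $\langle\hat x,D^2\xi(x)[v,v]\rangle\ge-o(1)\|v\|^2$. Lemma 4 gives $\langle\hat x,y\rangle=o(1)$. Letting $\gamma\to0$ proves the other claims. ∎

**Proof of Theorem 3(b).** At an $\epsilon$-minimum, the GOE block of Lemma 4 forces $\mu\ge2-o(1)$. Euler's identity gives $\mu=pH(x)$, so Lemma 5 applies. ∎

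**Proof of Theorem 2.** Divide the loss by $s(1)$, and write $U(m)$ for the rescaled signal term. By a standard net bound, w.h.p. the derivatives of the rescaled noise up to order three are bounded on the unit ball by a constant depending only on $p$.

Suppose the output $x$ is an $\epsilon$-minimum with $0\le m\le1-\eta$. The gradient condition bounds $U'(m)$ by a constant. Since $U'(m)\ge m^{p-1}/\sqrt{(p-1)\Delta_p}$, we get $m=o(1)$. Since $U''(m)\ge\theta$, the Hessian condition then bounds $\theta$. Hence
$$
\frac1{\Delta_2s(1)^2}=\frac{\theta}{s(1)}=o(1),
$$
and the rescaled matrix noise has operator norm $o(1)$. With $H$ the normalised pure tensor noise, it follows that
$$
\nabla H(x)=\mu x-U'(m)\sigma^*+o(1),\qquad \nabla^2H(x)+(1+\eta)\sigma^*\sigma^{*T}\preceq\mu+o(1)\ \text{ on }x^\perp.\tag{5}
$$

We explore only the tensor, with the matrix among the initial data. After $x$ is output, continue the exploration by adding the vectors $e_{l+1}=A_xe_l$ for $0\le l<L$, where $e_0=\sigma^*$ and $L$ depends only on $\eta$.

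As before, $pH(x)=\mu+o(1)\ge2-o(1)$. By Lemma 5, $\mu=2+o(1)$ and $x$ maximises $H$ on the unit sphere of $V$ up to $o(1)$. Since $\sigma^*\in V$ and second derivatives are bounded, (5) forces $U'(m)=o(1)$. Thus $\nabla H(x)=2x+o(1)$.

Test this relation against $e_l$, using (3) and (4). With $y_l=\langle x,e_l\rangle$ and $y_{-1}=0$,
$$
y_{l-1}+y_{l+1}=2y_l+o(1).
$$
Since $y_0=m=o(1)$, every $y_l$ is $o(1)$. Then (4) gives $\langle e_{l+1},e_{l'+1}\rangle=\langle e_l,e_{l'}\rangle+o(1)$, and (1) gives $e_{l+1}\perp e_0$. So the $e_l$ are orthonormal and orthogonal to $x$, up to $o(1)$.

Take $v=\sum_{l<L}(1+\eta)^{-l}e_l$. By (3) and Lemma 5, the Rayleigh quotient at $v$ of the matrix in (5) is at least
$$
(1+\eta)+(1+\eta)^{-1}-\delta_L-o(1),
$$
where $\delta_L\to0$ as $L\to\infty$. For $L$ large and then $\epsilon$ small, this exceeds $2$ by a fixed amount, contradicting (5). ∎

At $m=0$, smallness of $\Delta_p$ served only to make the matrix noise negligible. The gap between $\Delta_2^{\rm find}$ and $\Delta_2^{\rm GF}$ must therefore come from that noise.

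## 3 Steering Towards a Spurious Minimum

Now $H=H_2+H_p$. The constants $c,C>0$ are locally uniform in $(\Delta_2,\Delta_p)$ and independent of the small parameter $\tau$ introduced below.

### 3.1 Closed-Form Equations for the Path

We first describe the idea informally. The algorithm of [6] builds a path with orthogonal increments and $\|x_q\|^2=q$, by the rule $dx=d\xi(x)/s$. We use instead
$$
dx=u_2\,d\xi_2(x)+u_p\,d\xi_p(x)+u\,d(A_xw)+\text{free increment}.
$$
The free increments add up to a vector of our choice. The auxiliary path $w$ records the part of $d\xi(x)$ orthogonal to $dx$, and the third term cancels its contribution to the gradient. The two weights $u_2,u_p$ correct the gradient along the path itself. This last correction needs both noise terms.

Here are the definitions. On the *window* $\frac14<q<\frac12$, put
$$
u=(\tfrac12-q)^5,\qquad W=\tau\,\frac{(q-\frac14)^3}{(\frac12-q)^6},\qquad I=\int_q^{1/2}uQ''',\qquad \kappa=\frac{(uQ''+I)^2\,W'}{Q''}.\tag{6}
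$$
Set $\kappa=0$ elsewhere. On the closed window, $\kappa$ equals $\tau(q-\frac14)^2(\frac12-q)^3$ times a smooth positive function. Thus $h=s\sqrt{1-\kappa}$ is $C^1$ for small $\tau$. Define $u_2,u_p$ by
$$
u_2Q_2''+u_pQ_p''=h,\qquad u_pQ'''=2h'.\tag{7}
$$
Outside the window, $u_2=u_p=1/s$. Finally let
$$
\alpha=\Big(u_2\sqrt{Q_2''},\ u_p\sqrt{Q_p''},\ u\sqrt{(Q''W)'},\ \alpha_4\Big)\in\mathbb R^4,
$$
with the last two entries equal to zero outside the window. The next lemma shows that there is room for the free increments.

**Lemma 6.** *For small $\tau>0$ one can choose $\alpha_4\ge0$ so that $|\alpha|=1$ on $[0,1]$. Moreover $r^2:=\int_0^1\alpha_4^2\ge c\tau$.*

*Proof.* Only the window needs checking. By (7), $u_j=h/s^2+O(|\kappa'|)$, and the two corrections have zero sum when weighted by $Q_j''$. Hence $\sum_ju_j^2Q_j''=1-\kappa+O(\kappa'^2)$. The required value of $\alpha_4^2$ is therefore
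$$
\kappa-u^2(Q''W)'-O(\kappa'^2)\ \ge\ 2uIW'-u^2Q'''W-C\kappa'^2 .
$$
Since $Q'''$ is nondecreasing, $I\ge uQ'''\cdot(\frac12-q)/6$. Also $W'\ge6W/(\frac12-q)$. Together these give $uIW'\ge u^2Q'''W$. Finally,
$$
uIW'\ge c\tau(q-\tfrac14)^2(\tfrac12-q)^4,\qquad \kappa'^2\le C\tau^2(q-\tfrac14)^2(\tfrac12-q)^4 .
$$
So $\alpha_4^2\ge uIW'/2$ for small $\tau$. ∎

The unit vector $\beta=(\sqrt{Q_2''},\sqrt{Q_p''},0,0)/s$ satisfies $\alpha\cdot\beta=\sqrt{1-\kappa}$. On the window, define the unit vector $\alpha^\perp\perp\alpha$ by
$$
\beta=\sqrt{1-\kappa}\;\alpha-\sqrt\kappa\;\alpha^\perp.\tag{8}
$$

### 3.2 The Algorithm and Its Gradient

Fix a multiple $n$ of $8$ and put $q_i=i/n$. We let $N\to\infty$ first and omit errors that vanish in that limit. We write $o_n(1)$ for errors that vanish as $n\to\infty$ afterwards. All auxiliary random vectors are drawn independently and uniformly at the start.

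The algorithm builds orthonormal vectors $X_1,\dots,X_n$, and a vector $Y_l$ whenever $q_{l-1}$ is in the window. They are added to the exploration in order, after $\sigma^*$. Take $X_1$ random. Given the vectors with index at most $i$, set
$$
x_i=\frac1{\sqrt n}\sum_{l\le i}X_l,\qquad w_i=\frac1{\sqrt n}\sum_{l\le i}\sqrt{W'(q_{l-1})}\,Y_l .
$$
Let $Z_i^1,Z_i^2,Z_i^3$ be the normalisations of
$$
\xi_2(x_i)-\xi_2(x_{i-1}),\qquad \xi_p(x_i)-\xi_p(x_{i-1}),\qquad A_{x_i}w_i-A_{x_{i-1}}w_{i-1}.\tag{9}
$$
The third is needed only in the window. At the first step of the window it vanishes, and we use a random vector instead.

The steering direction $f$ is $\sigma_0$ for Theorem 3. For Theorem 1 it is
$$
f=-\frac{D^2\xi(x_{n/4})[\sigma^*,\sigma^*]}{\sqrt{2Q'''(1/4)}} .
$$
By Lemma 4, this second choice is a unit vector orthogonal to every $\xi_2(z)$, and
$$
\langle f,\xi_p(z)\rangle=-\frac{Q'''(\langle x_{n/4},z\rangle)\,\langle\sigma^*,z\rangle^2}{\sqrt{2Q'''(1/4)}}.\tag{10}
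$$
For $q_i$ in the window, let the $Z_i^4$ be an orthonormal basis of a space spanned by $f$ and random vectors. Choose the basis so that $\sum_i\alpha_4(q_i)Z_i^4$ is a positive multiple of $f$. The update is
$$
X_{i+1}=\sum_{k=1}^4\alpha_k(q_i)Z_i^k,\qquad Y_{i+1}=\sum_{k=1}^4\alpha_k^\perp(q_i)Z_i^k,
$$
and the output is $x=x_n$.

We check orthonormality by induction. If it holds up to index $i$, then (2) and (4) give, for $l\le l'\le i$,
$$
\langle\xi_j(x_l),\xi_j(x_{l'})\rangle=Q_j'(q_l),\qquad \langle A_{x_l}w_l,A_{x_{l'}}w_{l'}\rangle=Q''(q_l)\|w_l\|^2 .
$$
Products between different families in (9) vanish by (2) and because every $w_l$ is orthogonal to every $x_{l'}$. By (10) and Lemma 4, these families are also orthogonal to $f$, to $\sigma^*$ and to the random vectors. So all the $Z_l^k$ are orthonormal, and the induction closes.

At finite $N$ we apply Gram-Schmidt, which changes the vectors by a vanishing amount and gives $m=0$ exactly. The explored space has bounded dimension. Polynomial interpolation therefore recovers $\nabla H_2$ and $\nabla H_p$ on it from $O(1)$ gradient evaluations.

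From now on write $A=A_x$ and $B=B_x$. The same identities show that
$$
A\sigma^*\perp V,\qquad Z_i^4\perp AV,\qquad \langle x,f\rangle=r+o_n(1).\tag{11}
$$

**Lemma 7.** *We have $\|\nabla H(x)-2s(1)x\|=o_n(1)$ and $H(x)=\int_0^1h+o_n(1)$.*

*Proof.* In $x_{l+1}-x_l$, denote the coefficients of the three vectors (9) by $\tilde u_2(q_l),\tilde u_p(q_l),\tilde u(q_l)$. They converge pointwise to $u_2,u_p,u$, with $u$ extended by zero outside the window. The first two are uniformly bounded. Since $W'$ increases on the window, we also have $\tilde u(q_l)\sqrt{W'(q_{i-1})}\le C$ whenever $i\le l$ and $Y_i$ exists.

Let $q_i\to q$. Using (4), then (6) and (7),
$$
\begin{aligned}
\sqrt n\,\langle x,AX_i\rangle&=\sum_j\Big[\tilde u_j(q_i)Q_j''(q_i)+\sum_{l>i}\tilde u_j(q_l)\big(Q_j''(q_l)-Q_j''(q_{l-1})\big)\Big]\\
&\longrightarrow h(q)+\int_q^12h'=2s(1)-h(q),\\
\sqrt n\,\langle x,AY_i\rangle&=\sqrt{W'(q_{i-1})}\Big[\tilde u(q_i)Q''(q_i)+\sum_{l>i}\tilde u(q_l)\big(Q''(q_l)-Q''(q_{l-1})\big)\Big]\\
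&\longrightarrow\sqrt{W'}\,(uQ''+I)=s\sqrt\kappa .
\end{aligned}
$$
By (8),
$$
\sqrt n\,\langle\xi(x),X_i\rangle\to h(q),\qquad \sqrt n\,\langle\xi(x),Y_i\rangle\to-s\sqrt\kappa .
$$
All four quantities are uniformly bounded, so they converge in $L^2(dq)$. The last two exhaust the norm of $\xi(x)$, because $\int(h^2+s^2\kappa)=Q'(1)$. By (11), $A^Tx$ has no component along $\sigma^*$. In $\xi(x)+A^Tx$ the $Y$-components therefore cancel, and the $X$-components add up to $2s(1)x$. Now apply (3) and (2). ∎

### 3.3 Stability Along the Equator

The multiplier $2s(1)$ puts the edge of the Hessian's bulk at zero. It remains to exclude outliers. For $v\in V$ define
$$
\mathcal K(v)=2\langle v,Av\rangle+B(v)+\frac{\|P^\perp Av\|^2}{s(1)} .
$$
By (1), the block of $\nabla^2H(x)$ from $V$ to $V^\perp$ is $P^\perp A$. The block on $V^\perp$ is an independent GOE matrix $G$. For fixed $\mu'>2s(1)$, w.h.p. $G\prec\mu'$, and $N^{-1}\operatorname{tr}(\mu'-G)^{-1}$ converges to a number below $1/s(1)$. Rotational invariance of $G$ then gives, for all $v$ in the finite-dimensional space $V$,
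$$
\sup_{v'\perp V}\ (\nabla^2H(x)-\mu')[v+v',v+v']\le\mathcal K(v)-\mu'\|v\|^2 .\tag{12}
$$

**Lemma 8.** *For small $\tau$, we have $\mathcal K(v)\le2s(1)+o_n(1)$, uniformly over unit $v\in V$ orthogonal to $x$ and $\sigma^*$.*

*Proof.* Let $\Pi_i$ project onto the span of $\sigma^*$ and the $X_l,Y_l$ with $l\le i$, and let $D_i=\Pi_i-\Pi_{i-1}$. Define
$$
\varphi(q_i)=\langle v,x_i\rangle,\qquad \nu(q_i)=\|\Pi_iv\|^2,\qquad \Gamma(q_i)=\|\Pi_iAv\|^2 .
$$
Then $\varphi(0)=\varphi(1)=\nu(0)=\Gamma(0)=0$ and $\varphi^2\le q\nu$. By (1), $\Pi_iAv=\Pi_iA_{x_i}\Pi_iv$. Since $Q'''=2ss'$, equation (4) gives
$$
\Gamma\le s^2\nu+2ss'\varphi^2,\qquad \|Av\|^2=s(1)^2.\tag{13}
$$
The increments of $\varphi$ have absolute sum at most $1$ and square sum at most $1/n$. We may therefore write the sums below as integrals, shift indices, use the chain rule and integrate by parts, with errors $o_n(1)$ uniform in $v$.

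Let $\lambda\ge s$ be a smooth nondecreasing function that equals $s$ outside $[\frac58,\frac78]$. Expand the inequality
$$
\sum_i\lambda^{-1}\big\|\lambda D_iv-D_iAv+2s'\varphi\,D_ix\big\|^2\ge0,
$$
with the functions evaluated at $q_i$. This gives
$$
2\langle v,Av\rangle\le\int\Big(\lambda\,d\nu+\frac{d\Gamma}\lambda+4s'\varphi\,d\varphi+\frac{4s'^2\varphi^2}{\lambda}dq\Big)-\sum_i\frac{4s'\varphi}{\lambda}\langle D_ix,Av\rangle.\tag{14}
$$
Integration by parts and (13) show that
$$
\int\Big(\lambda\,d\nu+\frac{d\Gamma}\lambda\Big)+\frac{\|P^\perp Av\|^2}{s(1)}\le2s(1)+\int\frac{\lambda'}{\lambda^2}\big[(s^2-\lambda^2)\nu+2ss'\varphi^2\big]dq.\tag{15}
$$

Next, separate the steering from the standard increment by writing
$$
D_{i+1}x=\frac{\xi(x_i)-\xi(x_{i-1})}{s(q_i)}+\zeta_{i+1},\qquad \zeta_1=x_1 .
$$
The $\zeta_i$ are orthogonal. Since $|\alpha-\beta|^2\le2\kappa$, their squared norms sum to at most $C\tau+o_n(1)$, and those with $q_i>\frac58$ contribute $o_n(1)$.

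For $q_i\le\frac58$, Lemma 4 shows that $\langle\zeta_i,\xi(z)\rangle$ depends only on $\Pi_{5n/8}z$. In products of these $\zeta_i$ with $Av$ or $D^2\xi(x)[v,v]$, we may thus replace $v$ by $\Pi_{5n/8}v$. In the same range, $|\varphi|\le\nu(\frac58)^{1/2}$. By Cauchy-Schwarz, the total contribution of the $\zeta_i$ to the last sum in (14) and to $B(v)$ is at most
$$
\mathcal E=C\sqrt\tau\,\nu(\tfrac58)+o_n(1)
$$
in absolute value. By (4), the standard increments contribute $s^{-1}d(s^2\varphi)=s\,d\varphi+2s'\varphi\,dq$ to $\langle D_ix,Av\rangle$. Their contribution to $B(v)$ is
$$
\int s^{-1}d(2ss'\varphi^2)=\int\frac{2s'^2}{s}\varphi^2dq .
$$

Combine these expressions with (14) and (15), and integrate the term $4s'(1-s/\lambda)\varphi\,d\varphi$ by parts. With $\rho=2s'/s=Q'''/Q''$, the result is
$$
\mathcal K(v)\le2s(1)-\int_0^1\Big(1-\frac s\lambda\Big)\Big[\lambda'\Big(1+\frac s\lambda\Big)\nu+s\rho'\varphi^2\Big]dq+\mathcal E.\tag{16}
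$$
At $\lambda=s$, the square bracket equals $s(\rho\nu+\rho'\varphi^2)$. Since $0\le\varphi^2\le q\nu$, it is at least $s\nu\min\{\rho,(q\rho)'\}$. Both $\rho$ and $(q\rho)'$ are positive on $[\frac58,\frac78]$, because
$$
q\rho(q)=(p-2)\frac{Q_p''(q)}{1/\Delta_2+Q_p''(q)}
$$
and $\Delta_2<\infty$.

Take $\lambda-s$ to be a fixed nonnegative bump on $[\frac58,\frac78]$, nonzero and small in $C^1$. The bracket is then at least $c\nu$ on that interval. Since $\nu$ is nondecreasing, the integral in (16) is at least $c\,\nu(\frac58)$. For small $\tau$ this absorbs the first term of $\mathcal E$. ∎

### 3.4 Stability Towards the Signal

**Proof of Theorem 1.** At $m=0$, the signal adds nothing to the gradient and adds $\Delta_2^{-1}\sigma^*\sigma^{*T}$ to $-\nabla^2\ell$. Lemma 7 therefore gives the gradient condition, with $\mu=2s(1)+o_n(1)$.

Let $v\in V$ be orthogonal to $x$ and $\sigma^*$. By (4) and (11), the vector $A\sigma^*$ has norm $s(1)$ and is orthogonal to $V$ and to $Av$. Among the components of $x$, only the one along $f$ has a product with $\xi(z)$ that depends on $\langle z,\sigma^*\rangle$. So (10) gives
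$$
\mathcal K(v+t\sigma^*)=\mathcal K(v)+t^2\Big(s(1)-r\sqrt{2Q'''(1/4)}+o_n(1)\Big).
$$
Apply Lemma 8, and (12) with $\mu'=(2+\epsilon/2)s(1)$. For large $n$, w.h.p. $x$ is an $\epsilon$-minimum provided that
$$
\theta\le1+\frac{r\sqrt{2Q'''(1/4)}}{s(1)} .\tag{17}
$$
This holds whenever $\theta\le1$. The choice of $\tau$ and the lower bound on $r$ are locally uniform in $\Delta_2$ and do not depend on $\epsilon$. Hence (17) also holds in a neighbourhood of $\Delta_2^{\rm GF}$. ∎

**Proof of Theorem 3(a).** Take $f=\sigma_0$, with $\sigma^*$ an arbitrary fixed first direction. Now $\mathcal K(v+t\sigma^*)=\mathcal K(v)+t^2s(1)$. By Lemmas 7 and 8 and (12), $x$ is an $\epsilon$-minimum for large $n$. Its overlap with $\sigma_0$ tends to $r>0$. Its loss tends to $-\int_0^1s\sqrt{1-\kappa}$, and this integral decreases continuously and strictly from $E_{\rm ALG}$ as $\tau$ increases from zero. ∎

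## References

1. C. Criscitiello, N. Boumal. Efficiently escaping saddle points on manifolds. NeurIPS, 2019.
2. R. Ge, J. D. Lee, T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.
3. S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, L. Zdeborová. Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model. arXiv:1907.08226.
4. S. Sarao Mannelli, F. Krzakala, P. Urbani, L. Zdeborová. Passed & spurious: descent algorithms and local minima in spiked matrix-tensor models. arXiv:1902.00139.
5. E. Subag. Following the ground states of full-RSB spherical spin glasses. Comm. Pure Appl. Math., 2021.
6. A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. arXiv:2001.00904. See also A. Montanari, Optimization of the Sherrington-Kirkpatrick Hamiltonian, FOCS, 2019.
7. B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses, FOCS, 2022; and Algorithmic threshold for multi-species spherical spin glasses, 2023.
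8. B. Huang, M. Sellke. Optimization algorithms for multi-species spherical spin glasses. J. Stat. Phys., 2024. See also arXiv:2308.09677, Section 7.
9. B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. 2025.
10. M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. arXiv:2305.07956.
11. J. Kent-Dobias. Arrangement of nearby minima and saddles in the mixed spherical energy landscapes. arXiv:2306.12779.
12. G. Folena, S. Franz, F. Ricci-Tersenghi. Rethinking mean-field glassy dynamics and its relation with the energy landscape. Phys. Rev. X 10, 031045, 2020.
13. G. Folena, F. Zamponi. On weak ergodicity breaking in mean-field spin glasses. SciPost Phys. 15, 109, 2023.
14. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. Comm. Math. Phys., 2014.
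15. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
16. C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. 2024.
17. A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. Comm. Pure Appl. Math. 66, 165–201, 2013.
18. E. Subag. The complexity of spherical $p$-spin models: a second moment approach. Ann. Probab. 45, 3385–3450, 2017.

## A Gaussian Conditioning

We prove Lemma 4. Identify $V$ with $\mathbb R^d$ through the basis $(v_i)$.

Knowing $\nabla H$ on $V_{i-1}$ amounts to knowing the monomials of $H$ that have degree at most one in the coordinates of $V_{i-1}^\perp$. By induction and rotational invariance, the remaining coefficients keep their original independent Gaussian laws, conditionally on the past and in any orthonormal basis of $V_{i-1}^\perp$ determined by the past. Step $i$ reveals two disjoint groups of them:

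- the monomials on $V_i$ of degree at least two in $z_i$, whose sum we call $R_i$;
- the monomials of degree one in $V_i^\perp$ that contain $z_i$, which form the $i$-th summand in the definition of $\xi$.

Conditionally on the past, the $i$-th summand of $\xi_j$ is centred Gaussian with covariance
$$
\frac1N\big[Q_j'(\langle P_iz,P_iz'\rangle)-Q_j'(\langle P_{i-1}z,P_{i-1}z'\rangle)\big]P_i^\perp .
$$
Add to it a Gaussian polynomial $g_{j,i}$ with fresh coefficients and the same covariance, but with $P_i$ in place of $P_i^\perp$. The conditional law of the sum no longer depends on the past. Hence, with $g_j=\sum_ig_{j,i}$, the maps $\xi_j+g_j:\mathbb R^d\to\mathbb R^N$ are Gaussian, and are independent of each other and of the initial data. Each has $N$ independent coordinates with covariance $Q_j'(\langle z,z'\rangle)/N$.

In the same coordinates, $\sum_iR_i(z)$ and $\langle z',g_j(z)\rangle$ are Gaussian polynomials with variance at most $C/N$ on the unit ball. Sorting the monomials of $H|_V$ by their largest index and using (1), we get
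$$
H(z)=\sum_iz_i\langle v_i,\nabla H(P_{i-1}z)\rangle+\sum_iR_i(z)=\langle z,\xi(z)\rangle+\sum_iR_i(z).
$$

For a polynomial of bounded degree that is homogeneous in each of $z,z'\in\mathbb R^d$, the supremum of its absolute value over the unit balls is at most twice the maximum over a net of size $C^d$. Gaussian tails and a union bound show that $\sum_iR_i$, $\|g_j\|$ and $\langle y,\xi_j+g_j\rangle$ are uniformly $\simeq0$. Bernstein's inequality on the same net gives the second relation in (2) for the maps $\xi_j+g_j$, and hence for the $\xi_j$.

All the errors are polynomials of bounded degree, so polarisation bounds their derivatives with dimension-free constants. Finally, $\nabla^2H(x)|_{V^\perp}$ involves only monomials of degree two in $V^\perp$. These have not been revealed, which gives the GOE law. ∎

## B Spurious Minima Exist in the Hard Regime

We check that the deep minima described in [3] are present in the regime of Theorem 2. Use the normalisation of Lemma 5. By [17], there is $E_0>2/p$ such that, for each $E\in(2/p,E_0)$, the mean number of critical points of the pure model with value above $E$ grows exponentially in $N$. By [18, Theorem 1], the ratio of this number to its mean tends to one in probability, for every $p\ge3$. Define $\theta_p>1$ by $\theta_p+1/\theta_p=pE_0$.

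**Proposition 9.** *Let $1<\theta'<\theta_p$. If $\Delta_p$ is small enough and $\theta\le\theta'$, then w.h.p. the loss has exponentially many exact local minima whose overlaps $m$ tend to zero as $N\to\infty$.*

*Proof.* Divide the loss by $s(1)$, and choose $E<E_0$ with $pE>\theta'+1/\theta'$. Consider the critical points of the normalised tensor noise on the equator $\{m=0\}$ with value above $E$. Their multipliers exceed $pE>2$.

In the Kac-Rice formula, the tangential Euclidean Hessian is a GOE matrix. With exponentially small probability, its spectral measure or its top eigenvalue differs by a fixed amount from the semicircular limit. The second moment of the determinant is within a factor $e^{o(N)}$ of the squared first moment. By Cauchy-Schwarz and Markov's inequality, all but a vanishing fraction of these critical points therefore have a nearly semicircular spectrum with top eigenvalue close to $2$. They are local maxima with a uniform Hessian gap. Since third derivatives are bounded, they are uniformly separated.

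As in the proof of Theorem 2, the rescaled matrix noise has norm tending to zero with $\Delta_p$. By the implicit function theorem, each of these points moves to a nearby local maximum of $-\ell$ on the equator. Its multiplier $\mu$ and its tangential Euclidean Hessian $M$ change by a small amount.

The derivatives of the noise in the direction $\sigma^*$ are independent of its restriction to the equator. At each of these maxima, with conditional probability tending to one, the derivative along $\sigma^*$ is $o_N(1)$ and the Schur complement of the Hessian of the loss in that direction is
$$
\mu-\theta-N^{-1}\operatorname{tr}(\mu-M)^{-1}+o_N(1).
$$
This is close to $\frac12\big(\mu+\sqrt{\mu^2-4}\big)-\theta$, which is bounded below by a positive constant by the choice of $E$. Markov's inequality shows that w.h.p. these properties hold at half of the points or more. A second application of the implicit function theorem gives distinct exact local minima of $\ell$, each within $o_N(1)$ of the equator. ∎
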